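\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\relu}{ReLU}

\title{Asynchronous Neural Networks\\Distinguish All Graphs without Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous message passing (AMP), the nodes of a graph process messages one at a time. Faber and Wattenhofer showed that AMP distinguishes any pair of graphs if message delays are random, using a construction that takes exponential time. They regarded AMP with constant delays as strictly weaker. We prove that the randomness can be removed. If delays are constant and messages are delivered in the order in which they were sent, then one fixed ReLU network lets every node of every connected graph reconstruct that graph with polynomially many messages. This holds even if an adversary orders the recipients of each message. The same network succeeds under every non-constant delay distribution, in expected polynomial time if delays are bounded, and it never gives a wrong answer. We also determine exactly which symmetries can survive under constant delays. In particular, nodes can always learn the graph although they cannot always obtain identifiers.
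\end{abstract}

\section{Introduction}
Graph Neural Networks (GNNs) that exchange messages in synchronous rounds are at most as expressive as the $1$-Weisfeiler-Lehman test ($1$-WL)~\cite{morris,xu}. Higher-order tests see more, but no fixed order distinguishes all graphs~\cite{cfi}. Faber and Wattenhofer~\cite{amp} proposed a different model, asynchronous message passing (AMP). One node starts the computation. Whenever a node receives a message, it updates its state and may send one message to all its neighbors.

Their main theorem states that AMP with \emph{random} delays distinguishes any pair of graphs. The proof turns delays into unique identifiers, in time $O(k\cdot 6^k)$ for a star with $k$ leaves. Their experiments use \emph{constant} delays, which are easier to train with. They argue that this variant can neither create identifiers nor distinguish arbitrary graphs~\cite[Section~4.3]{amp}.

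With constant delays many messages arrive at once, and the answer depends on how these ties are resolved, which~\cite{amp} does not specify. We study the rule that results from keeping all pending messages in one queue: first sent, first delivered. Under this rule identifiers are indeed impossible, but all graphs can be distinguished.

A wheel shows how the queue helps. Let the center be the starting node, so that all rim nodes look alike. Every rim node sends a signal, and every rim node replies to the first signal it hears. Some rim node $y$ signals first, so the first two replies come from the two rim neighbors of $y$. Now let each rim node speak after hearing two replies, and let the center speak after hearing three. The rim neighbors of $y$ hear the rim before the center. The node that replied last hears the center before the rim. The rim has split into two groups, however the recipients of each message were ordered.

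Our contributions are as follows.
\begin{itemize}
\item We remove the randomness from the main theorem of~\cite{amp}. With constant delays and a queue, every node reconstructs the graph and its own position in it after polynomially many messages (Theorem~\ref{thm:main}). Hence AMP deterministically computes every computable invariant of connected graphs with polynomial overhead (Corollary~\ref{cor:universal}).
\item One ReLU network does this for all graph sizes, without being told the size. The same network works for all non-constant delay distributions, with any rule for ties. For the uniform delays of~\cite{amp}, its expected running time is polynomial instead of exponential.
\item We characterize the symmetries that no update function can be guaranteed to break with a queue. Our construction breaks all others (Theorem~\ref{thm:sharp}).
\item We show that constant delays need some assumption on ties. If ties are resolved by message content, there are graphs that AMP cannot distinguish (Theorem~\ref{thm:ties}).
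\end{itemize}

\section{Related Work}
The closest work is that of Faber and Wattenhofer~\cite{amp}, who later published the framework under the name GwAC~\cite{gwac}. We take from them the model, the idea of breaking symmetry by letting messages race, and the use of Awerbuch's $\alpha$ synchronizer~\cite{awerbuch} inside AMP. We are not aware of an earlier proof that AMP with constant delays distinguishes all graphs. Several other lines of work address the same limits of expressiveness.

\textbf{Identifiers and random features.} GNNs with identifiers and sufficiently powerful layers are universal~\cite{loukas}. Random features can replace identifiers on graphs of bounded size~\cite{abboud,gonon,sato}. Across all sizes this fails for networks with a size-independent Lipschitz bound~\cite{nerem}. The strongest size-independent positive result we know is due to Rosenbluth and Grohe~\cite{rg}. Their recurrent ReLU GNNs run any graph algorithm on connected graphs with polynomial overhead. They receive the graph size and random features as input, and they may report failure. Without the random features they are limited by color refinement. We obtain universality with polynomial overhead in AMP, where a starting node and a queue replace both the size and the randomness. Like~\cite{rg}, we implement local computation with the stack encoding of Siegelmann and Sontag~\cite{ss}.

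\textbf{Other execution models.} Flood and Echo Nets~\cite{flood} send waves from a starting node and are more expressive than $1$-WL. In AgentNet~\cite{agent}, an agent moves to one sampled neighbor at a time and can identify a neighborhood by depth-first search. Such a search is not directly available in AMP, because a node cannot address a single neighbor.

\textbf{Partitions and anonymous networks.} Alternating between refining a partition and splitting one of its classes is the standard approach to practical graph isomorphism~\cite{mckay}. The graphs that are determined by their color refinement partition are characterized in~\cite{arvind,kiefer}, and our Lemma~\ref{lem:settled} is an easy special case of this theory. Impossibility proofs that keep nodes in identical states go back to Angluin~\cite{angluin}; see Boldi and Vigna~\cite{bv} for the general theory. Theorem~\ref{thm:ties} is this standard argument.

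The universality results above all rely on giving every node its own name. The new step in this paper is to show that the order of a queue, which cannot name all nodes, breaks enough symmetry to determine the graph.

\section{The Model and its Challenges}
Unless stated otherwise, $G$ is a connected simple undirected graph with $n\ge2$ nodes. Every node has a bit string as its feature, and $\|G\|$ is $n$ plus the total length of the features. We write $N(v)$ for the set of neighbors of $v$. No node is adjacent to itself. Isomorphisms preserve features.

The initial state of a node encodes its feature and, as in~\cite{amp}, its degree. All nodes share an \emph{update function}. It maps a state and a received message to a new state and either one outgoing message or $\bot$ (no message). Sending a message creates one \emph{copy} for each neighbor, and copies are delivered one at a time. A \emph{run} begins at time $0$, when an arbitrary starting node $r$ receives a special initial message. It ends when no copies are left. Nodes have no identifiers, port numbers, clocks, or random bits, and they do not know $n$. We consider two kinds of delays.

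\textbf{Random delays.} When a copy is created, its delay is drawn independently from a distribution $\mu$ on $(0,\infty)$ that is not concentrated on one point. Ties are resolved arbitrarily.

\textbf{Constant delays.} Every copy takes one unit of time, and copies of an earlier message are delivered before copies of a later message. Equivalently, there is one first-in first-out queue, and a sender appends all its copies to it. An adversary chooses the order among these copies, anew for every message. We call such a run a \emph{queue run}. A statement about all queue runs holds in particular for every ordering of the adjacency lists.

Queue runs pose two challenges.

\textbf{Nodes do not see their place in the queue.} A node does not receive its own messages, and it does not learn who sent the messages it receives. The first of several equal senders is therefore not told that it was first.

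\textbf{Some symmetry is permanent.} In a star that is started at its center, all leaves receive the same sequence of messages. We thus need a goal that is weaker than unique identifiers and still determines the graph.

\section{Expressiveness of AMP}
The nodes maintain a partition of the graph and refine it until it determines the graph. We first define this goal. We then introduce races, which split classes, and analyze them for both kinds of delays.

\subsection{Settled partitions determine the graph}
A partition of the nodes into \emph{classes} is \emph{equitable} if $\{r\}$ is a class, features are constant on classes, and for all classes $X,Y$ every node of $X$ has the same number $d(X,Y)$ of neighbors in $Y$. The \emph{table} of the partition lists the numbers $d(X,Y)$, the feature of every class, and which class is $\{r\}$. Counting edges gives
\begin{equation}\label{eq:count}
|X|\,d(X,Y)=|Y|\,d(Y,X).
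\end{equation}
Since $G$ is connected and $|\{r\}|=1$, the table determines all class sizes.

A pair of classes $(X,Y)$, where $X=Y$ is allowed, is \emph{empty} if $d(X,Y)=0$, \emph{full} if $d(X,Y)=|Y|$, and \emph{mixed} otherwise. By~\eqref{eq:count} these notions are symmetric, and we treat pairs as unordered. The pair $(X,X)$ is never full, and a class with one node is in no mixed pair. A mixed pair is a \emph{co-matching} if $|X|=|Y|$ and $d(X,Y)=|Y|-1$. This means that non-adjacency is a bijection between $X$ and $Y$. For $X=Y$ it means that $X$ is a clique.

An equitable partition is \emph{settled} if every class is in at most one mixed pair and every mixed pair is a co-matching.

\begin{lemma}\label{lem:settled}
Given the table of a settled partition and the class of a node $v$, one can compute in polynomial time a graph with a marked node that is isomorphic to $(G,v)$.
\end{lemma}
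\begin{proof}
Number the nodes of each class $X$ by $1,\dots,|X|$ such that $v$ has number $1$ and non-adjacent nodes of a co-matching have the same number. This is possible because no class is in two mixed pairs. Node $i$ of $X$ is then adjacent to node $j$ of $Y$ exactly if $(X,Y)$ is full, or $(X,Y)$ is mixed and $i\ne j$. This description uses only the table.
\end{proof}

\subsection{AMP can simulate rounds and races}
Fix an equitable partition. In a \emph{race}, nodes send \emph{signals} to all their neighbors. A signal has a stage $i\in\{0,\dots,4\}$ and carries a bit, which is $0$ unless we say otherwise. A race is given by a starting class and, for every class and stage, a \emph{script}, which is a word over $\{0,1,\bot\}$. The scripts for stage $4$ contain only $\bot$.

Every node of the starting class sends one stage-$0$ signal, at an arbitrary moment. When a node receives its $j$-th signal of stage $i$, it reads the $j$-th letter of its script for stage $i$. If the letter is a bit, the node \emph{answers}: in the same update it sends a signal of stage $i+1$ with this bit. The \emph{record} of a node lists, for each stage, the received bits in the order of arrival.

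If every node of each class $Y$ sends $t(Y)$ signals of stage $i$, then every node of $X$ receives $\sum_Y d(X,Y)\,t(Y)$ of them. By induction on $i$, these numbers depend only on the table and the race, and they are at most $n^{i+1}$. We let every script have exactly the length that is needed. A node has thus received all its signals once its scripts are used up.

To organize races we use \emph{round programs}. A round program is a deterministic Turing machine that runs at every node. Its input is the node's feature and degree, a bit that tells whether the node is $r$, and a number $H$ with $\operatorname{diam}(G)\le H\le 2n$ that is the same at all nodes. It has two instructions for communication.
\begin{itemize}
\item In a \emph{round}, the node sends a bit and learns how many neighbors sent $1$ in this round.
\item In a \emph{race call}, the node supplies its scripts and states whether it is in the starting class. It gets back its record.
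\end{itemize}
We only use programs in which all nodes issue the same sequence of rounds and race calls, corresponding calls describe one common race, and the output is written last.

\begin{lemma}\label{lem:sim}
For every round program there is an update function with finitely many different messages, computed exactly by a ReLU network with rational weights, that has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Under every order of delivery the nodes follow the program. Rounds return the correct counts, and the signals of each race are sent and answered as defined above. A message contains at most one signal per stage.
\item In every queue run, and almost surely with random delays, no node is blocked forever before writing its output. If the program ends, the run is finite.
\item Let all delays be at most $1$, and let the program end after $T$ steps, summed over all nodes. Then the run takes time at most $\poly(n)\,T$. A queue run has at most $\poly(n)\,T$ deliveries.
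\end{enumerate}
\end{lemma}

The proof combines the $\alpha$ synchronizer with a stack machine. We give it in Appendices~\ref{app:sim} and~\ref{app:weights}. We say that a race \emph{splits} a class if two nodes of the class obtain different records.

\subsection{AMP with random message delays}
With random delays we do not wait for one node to beat all others, as~\cite{amp} does. It is enough that two nodes disagree on the order of two messages.

\begin{lemma}\label{lem:random}
Given the table of an equitable partition with fewer than $n$ classes, one can compute in polynomial time a race with the following property. For every delay distribution $\mu$, conditioned on the run before the race, it splits a class with probability at least $\gamma(\mu)>0$. The constant $\gamma(\mu)$ does not depend on the graph.
\end{lemma}
\begin{proof}
Since $G$ is connected and $\{r\}$ is a class, some class $\{u\}$ has an edge to a class $X$ with $|X|\ge2$. Then $u$ is adjacent to all of $X$. Node $u$ starts the race, and every node of $X$ answers. Node $u$ answers the first stage-$1$ signal with bit $0$ and the second with bit $1$. Let $t_1\le t_2$ be the times of these two answers.

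Let $a$ be the infimum of the support of $\mu$. Choose $\varepsilon>0$ such that $\beta=\mu((a+3\varepsilon,\infty))$ is positive, and let $\alpha=\mu((0,a+\varepsilon])>0$. Call a delay \emph{short} if it is at most $a+\varepsilon$ and \emph{long} if it exceeds $a+3\varepsilon$. Fix distinct $x,x'\in X$. With probability $\gamma(\mu)=\alpha^6\beta^2$, all of the following hold.
\begin{itemize}
\item The stage-$0$ copies from $u$ to $x,x'$ and the stage-$1$ copies from $x,x'$ to $u$ are short.
\item In stage $2$, the copy of bit $0$ to $x$ is short and the copy of bit $1$ to $x$ is long.
\item In stage $2$, the copy of bit $0$ to $x'$ is long and the copy of bit $1$ to $x'$ is short.
\end{itemize}
Every round trip from $u$ takes time at least $2a$, and two of them take at most $2a+2\varepsilon$. Hence $t_2\le t_1+2\varepsilon$. Node $x$ receives $0$ before $1$. Node $x'$ receives $1$ by time $t_1+a+3\varepsilon$ and receives $0$ later. So the race splits $X$.
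\end{proof}

\subsection{AMP with constant message delays}
We now show that a queue splits a class with certainty, unless the partition is settled.

A \emph{hub} of a class $X$ is a class $U$ such that $(X,U)$ is full. All nodes of $X$ hear all signals of a hub, so these signals can serve them as a common clock. For a class $X$, let $P$ be the union of all classes $Y$ for which $(X,Y)$ is mixed. The set $P$ may contain $X$, and it is disjoint from every hub of $X$. Every node of $P$ is non-adjacent to at least one node of $X$. We call $X$ \emph{tight} if every node of $P$ is non-adjacent to exactly one node of $X$. In this case the sets
\[
P_x=P\setminus N(x),\qquad x\in X,
\]
are disjoint and cover $P$. They have a common size $s$ because the partition is equitable. Every class in $P$ meets $P_x$. So if $s=1$, then $P$ is a single class that forms a co-matching with $X$.

\begin{lemma}\label{lem:cases}
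If an equitable partition is not settled, then there is a class $X$ with a hub $U$ such that one of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item $X$ is not tight.
\item $X$ is tight and $s\ge2$.
\item $X$ is tight, $s=1$, the class $Y=P$ differs from $X$, and there is a mixed pair $(Y,Z)$ with $Z\neq X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that there is no such class. Call a class \emph{good} if it is in no mixed pair, or if it is in a co-matching whose classes are in no other mixed pair.

Every class $X$ with a hub is good. Indeed, $X$ is tight and $s\le1$, since (A) and (B) fail. If $s=0$, then $X$ is in no mixed pair. If $s=1$, then its only mixed pair is a co-matching $(X,Y)$. The class $Y$ is in no other mixed pair, either because $Y=X$ or because (C) fails.

The class $\{r\}$ is good. Let $X$ be good and let $X'$ be a class with an edge to $X$. If $(X,X')$ is full, then $X'$ has a hub and is good. If $(X,X')$ is mixed, then this pair is the co-matching of $X$, and $X'$ is good again. Since $G$ is connected, all classes are good. So the partition is settled, a contradiction.
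\end{proof}

Table~\ref{tab:races} gives one race for each case. In case (A), let $Y$ be a class with $1\le e\le|X|-2$, where $e=d(Y,X)$. Such a class exists because $X$ is not tight.

\begin{table}[ht]
\centering
\begin{tabular}{@{}llllll@{}}
\toprule
Case & Stage $0$ & Stage $1$ & Stage $2$ & Stage $3$ & Stage $4$\\\midrule
(A) & $Y$ & $X$: first & $Y$: $e$-th, \ $U$: $(e+1)$-th & & \\
(B) & $X$ & $P$: all & $X$: all & $P\cup U$: all & \\
(C) & $Y$ & $X\cup Z$: all & $Y$: all & $X$: all & $P\cup U$: all\\\bottomrule
\end{tabular}
\caption{The three races. An entry lists the nodes that send signals of this stage, and which of their received signals of the previous stage they answer. In the last stage of each race, signals from $U$ carry bit $1$. All other signals carry bit $0$.}
\label{tab:races}
\end{table}

Consider a race in a queue run. Let $W_i$ be the word that lists the senders of the stage-$i$ signals in the order of sending. The queue gives us three facts.
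\begin{itemize}
\item Every node receives its stage-$i$ signals in the order of $W_i$.
\item $W_{i+1}$ consists of consecutive, possibly empty \emph{blocks}. Block $j$ lists the nodes that answer the $j$-th signal of $W_i$. The adversary only controls the order inside each block.
\item Consequently, the signals that descend from the first signal of $W_0$ through a chain of answers form a prefix of every $W_i$. We call it the \emph{leading prefix}.
\end{itemize}

Races (B) and (C) end in the same way. The next lemma shows that the adversary can hide a lead of at most one signal from this last stage.

\begin{lemma}\label{lem:lead}
Let $X$ be tight with $s\ge1$ and hub $U$. Suppose that only nodes of $X$ send signals of stage $i$, that the nodes of $P$ answer all these signals with $0$, that the nodes of $U$ answer all of them with $1$, and that no other node answers. If some prefix of $W_i$ contains a node $x\in X$ at least two more times than a node $x'\in X$, then $x$ and $x'$ obtain different records.
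\end{lemma}
\begin{proof}
Let the prefix have length $j$, and let $w\in X$ occur $m_w$ times in it. Every block of $W_{i+1}$ contains exactly $|U|$ ones. So the $j|U|$-th one lies in block $j$. We call this signal the \emph{cut}. Let $\zeta$ be the number of zeros of stage $i+1$ that are sent before the cut, and let $\zeta_w$ be the number of these that come from $P_w$.

Node $w$ receives all ones, and it receives all zeros except those from $P_w$. In its record for stage $i+1$, exactly $\zeta-\zeta_w$ zeros therefore precede the $j|U|$-th one.

A node of $P_w$ is adjacent to all of $X$ except $w$. It sends $j-m_w$ zeros in the first $j$ blocks. At most one of them lies in block $j$, and the others precede the cut. Hence
\[
s(j-m_w-1)\le\zeta_w\le s(j-m_w).
\]
From $m_x\ge m_{x'}+2$ we get $\zeta_{x'}\ge s(j-m_x+1)>\zeta_x$. So the records differ.
\end{proof}

\begin{lemma}\label{lem:queue}
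Given the table of an equitable partition that is not settled, one can compute in polynomial time a race that splits a class in every queue run.
\end{lemma}
\begin{proof}
The classes in Lemma~\ref{lem:cases} can be found from the table. We show that the corresponding race in Table~\ref{tab:races} splits $X$.

\emph{Case (A).} Every node of $X$ has a neighbor in $Y$. So $W_1=x_1\cdots x_k$ is a permutation of $X$, where $k=|X|\ge e+2$. Let $y$ be the first letter of $W_0$. All its neighbors in $X$ answer its signal, so they are $x_1,\dots,x_e$.

Every node of $Y$ receives exactly $e$ signals of stage $1$ and answers the last one. In particular, $y$ answers in block $e$ of $W_2$. All nodes of $U$ answer in block $e+1$. Node $x_1$ is adjacent to $y$, so its record for stage $2$ begins with $0$. Every neighbor of $x_k$ in $Y$ gets its last signal from $x_k$ and answers in block $k>e+1$. So the record of $x_k$ for stage $2$ begins with $1$.

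\emph{Case (B).} Let $x$ be the first letter of $W_0$. Since $X$ is in a mixed pair, it has another node $x'$. The leading prefix of $W_1$ lists every node of $P\setminus P_x$ once. The leading prefix of $W_2$ therefore contains $x$ exactly $|P|-s$ times and $x'$ exactly $|P\setminus(P_x\cup P_{x'})|=|P|-2s$ times. As $s\ge2$, Lemma~\ref{lem:lead} applies with $i=2$.

\emph{Case (C).} Let $y$ be the first letter of $W_0$. A node $w\in Y$ occurs
\[
c(w)=|N(w)\cap N(y)\cap(X\cup Z)|
\]
times in the leading prefix of $W_2$. Since $(Y,Z)$ is mixed, $y$ has a neighbor $z\in Z$, and some $y'\in Y$ is not adjacent to $z$. Then $y'\ne y$. Let $x$ and $x'$ be the unique nodes of $X$ that are not adjacent to $y$ and $y'$, respectively. Both $z$ and $x'$ are adjacent to $y$ and not to $y'$, and they are distinct because $Z\ne X$. Thus $c(y)\ge c(y')+2$.

Let $C=\sum_{w\in Y}c(w)$. Node $x$ is adjacent to all of $Y$ except $y$, so it occurs $C-c(y)$ times in the leading prefix of $W_3$. Likewise $x'$ occurs $C-c(y')$ times, which is at least two more. Lemma~\ref{lem:lead} applies with $i=3$ and the roles of $x$ and $x'$ exchanged.
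\end{proof}

\subsection{AMP reconstructs every graph}
We can now prove the main result. A run \emph{succeeds} if it is finite and every node $v$ outputs a graph with a marked node that is isomorphic to $(G,v)$.

\begin{theorem}\label{thm:main}
There are a polynomial $q$ and one update function, computed exactly by a ReLU network with rational weights and using finitely many different messages, such that the following holds for every connected graph $G$ with $n\ge 2$ and every starting node.
\begin{enumerate}[label=(\roman*)]
\item With constant delays, every queue run succeeds and has at most $q(\|G\|)$ deliveries.
\item With random delays from any distribution $\mu$, the run succeeds almost surely. If delays are at most $1$, its expected duration is at most $q(\|G\|)/\gamma(\mu)$.
\item Under no order of delivery does a node write a wrong output.
\end{enumerate}
\end{theorem}
\begin{proof}
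We describe a round program and apply Lemma~\ref{lem:sim}. The program uses two subroutines.

\emph{Collect.} Every node holds a bit string, and all nodes are to learn the set of these strings. The OR of one bit per node can be computed in $H$ rounds, in which a node sends $1$ as soon as it holds or has heard a $1$. For a word $w$ known to all nodes, three ORs tell whether some string equals $w$, begins with $w0$, or begins with $w1$. Starting from the empty word, the nodes explore all prefixes of the strings in this way. The cost is polynomial in $n$ and the total length of the strings.

\emph{Refine.} Every node holds a string. The nodes collect the strings, and each takes the rank of its own string as its color. For each color there is one round in which exactly the nodes of this color send $1$. Every node now forms the tuple of its color, its feature, the bit that tells whether it is $r$, and its number of neighbors of each color. The nodes collect these tuples. If there is only one tuple per color, then the colors form an equitable partition, all nodes know its table, and the subroutine ends. Otherwise it repeats with the tuples as strings. Each repetition increases the number of colors, so there are at most $n$ of them. Nodes that began with different strings end in different classes.

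The program calls Refine with empty strings and then repeats the following steps.
\begin{enumerate}
\item If the partition is settled, output the marked graph of Lemma~\ref{lem:settled} and stop.
\item Otherwise the partition has fewer than $n$ classes. Run the race of Lemma~\ref{lem:queue} and then the race of Lemma~\ref{lem:random}. All nodes compute the same races because they know the same table.
\item Call Refine, where the string of a node encodes its color and its two records.
\end{enumerate}
Whatever the records are, an output is only written for a settled partition. This proves (iii).

Let $R$ be the number of executions of step 2. Scripts and records have length $O(n^5)$, so the program takes at most $(R+1)\poly(\|G\|)$ steps. Classes never merge, and their number grows whenever a race splits a class. This can happen at most $n-1$ times. In a queue run it happens in every iteration by Lemma~\ref{lem:queue}, so $R\le n-1$. With random delays it happens in each iteration with conditional probability at least $\gamma(\mu)$ by Lemma~\ref{lem:random}, so $\mathbb{E}[R]\le(n-1)/\gamma(\mu)$. Claims (i) and (ii) now follow from Lemma~\ref{lem:sim}(b) and (c).
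\end{proof}

\begin{corollary}\label{cor:universal}
Let $F(G,v)$ be invariant under isomorphisms and computable in time $T(\|G\|)$. There is one ReLU update function with which, in every queue run on every connected graph with $n\ge2$, every node $v$ outputs $F(G,v)$ within $\poly(\|G\|)\,(1+T(\|G\|))$ deliveries. In particular, AMP with constant delays and a queue distinguishes any two non-isomorphic graphs.
\end{corollary}
\begin{proof}
Let the program apply $F$ to the reconstructed graph before it writes its output, and use Lemma~\ref{lem:sim} again. If $F(G,v)$ is the lexicographically smallest encoding of $G$, then two connected graphs give equal outputs exactly if they are isomorphic.

For arbitrary graphs we start one run from every node, as in the experiments of~\cite{amp}, and take the multiset of the outputs of the starting nodes. An isolated node is described by its initial state. A component with $k$ nodes contributes its encoding $k$ times, so the multiset determines the graph.
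\end{proof}

The numbering of the graph that is output in Theorem~\ref{thm:main} may depend on the run, so the theorem does not give a polynomial-time isomorphism test. With random delays, we can also continue the loop until all classes have one node, using only the race of Lemma~\ref{lem:random}. For bounded delays, this creates the identifiers of~\cite{amp} in expected polynomial time.

\section{Limits of Constant Delays}
\subsection{Settled partitions cannot be split}
Our races stop making guaranteed progress at settled partitions. The same is true for every update function.

\begin{theorem}\label{thm:sharp}
Fix an equitable partition, and let two nodes have the same feature exactly if they are in the same class. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The partition is settled.
\item For every update function there is a queue run in which any two nodes of the same class receive the same sequence of messages.
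\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that the partition is not settled. The update function of Theorem~\ref{thm:main} first computes this partition and then splits one of its classes in every queue run. So (ii) fails.

Now let the partition be settled and fix any update function. A \emph{batch} is a list of consecutively sent messages with the same content, one from each node of a class. A \emph{sweep} is a list of consecutive deliveries that hands the same content once to each node of a class. Suppose that states are constant on classes before a sweep. Then they are constant on classes after it, and the sweep sends either nothing or one batch. The initial states are constant on classes, and the initial message is a sweep for $\{r\}$. By induction it suffices to order the copies of every batch such that its deliveries form a sequence of sweeps.

Let $x_1,\dots,x_k$ be the senders of a batch of class $X$. Let $L$ list the nodes of all hubs of $X$, class by class. If $X$ is in no mixed pair, every sender uses the order $L$, which is a sequence of sweeps. Otherwise let $(X,Y)$ be the co-matching of $X$, and let $y_j\in Y$ be the node that is not adjacent to $x_j$. We order the recipients of the message of $x_j$ as
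\[
\{y_1,\dots,y_{j-1}\},\quad L,\quad \{y_{j+1},\dots,y_k\},
\]
with any order inside the two sets. The first set of $x_1$ and the last set of $x_k$ are empty. For $j<k$, the last set of $x_j$ and the first set of $x_{j+1}$ together form a sweep for $Y$. All other deliveries belong to copies of $L$.
\end{proof}

The second part of the proof only needs features that are constant on classes. It applies, for example, to a complete graph with at least three nodes, and to a path with five nodes that is started in the middle. On these graphs no update function can guarantee unique identifiers.

\subsection{The order of ties matters}
Theorem~\ref{thm:main}(i) cannot hold for all ways of resolving ties.

\begin{theorem}\label{thm:ties}
Let all delays be $1$, and let every node process simultaneous messages according to a fixed total order on their contents. If two graphs with starting nodes have equitable partitions with the same table, then for every update function the nodes in corresponding classes pass through the same states.
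\end{theorem}
\begin{proof}
We show by induction on $t$ that the states a node passes through at time $t$, and the messages it sends, depend only on its class and the table. This holds for $t=0$. At time $t+1$, a node of $X$ receives the messages of $d(X,Y)$ nodes of each class $Y$. This multiset depends only on $X$ and the table. Hence so do the sorted sequence and the node's reactions to it.
\end{proof}

The $4\times4$ rook's graph and the Shrikhande graph are non-isomorphic and strongly regular with parameters $(16,6,2,2)$. In both, the partition by distance from any starting node is equitable and has the same table. AMP cannot distinguish them if ties are sorted by content. With a queue it can.

\section{Conclusion and Impact Statement}
We showed that AMP does not need random delays to distinguish all graphs. Three short races break every symmetry that a queue can be guaranteed to break, and the remaining symmetries do not prevent reconstructing the graph. A single network therefore reconstructs all connected graphs, with constant delays in polynomial time and with bounded random delays in expected polynomial time.

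\textbf{Impact Statement.} Our results suggest treating the order of ties as a part of the architecture, since it can decide whether a model distinguishes all graphs. They concern what AMP can represent, and we make no claim that training finds these weights. The network uses exact rational arithmetic, and in queue runs its numbers have polynomially many bits. We did not optimize the polynomials. The smallest number of messages needed to reconstruct a graph with a queue remains open.

\appendix

\section{Proof for Lemma~\ref{lem:sim}}\label{app:sim}
We implement a node by a finite control, a constant number of stacks, and three counters with values between $0$ and its degree. Every update performs a bounded number of operations on these. Appendix~\ref{app:weights} turns such an update into a ReLU network.

The node hosts a machine $M$ that runs the round program, with two stacks for each tape. The machine learns the degree by raising one of the counters from $0$ to its maximum. The node knows that it is $r$ if it receives the initial message.

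Apart from the initial message, a message has the following optional parts: a \emph{pulse} with the parity of its number, a round bit with the parity of its round, and one signal per stage. So there are finitely many messages. In an update, the node first processes all parts of the received message. If it is then \emph{ready}, it performs one step of $M$ and sends its next pulse. Everything that the update produces is bundled into one message.

\textbf{Pulses.} A node is ready for pulse $1$ at its first update. It is ready for pulse $p+1$ once it has sent pulse $p$ and received pulse $p$ from all neighbors. Thus the pulse counts of neighbors differ by at most $1$, and those of any two nodes differ by at most $n-1$.

A node that has sent exactly $p$ pulses can only receive pulses $p$ and $p+1$, and the parity tells them apart. We use one counter per parity, initially at $0$ and directed upward. A received pulse moves its counter one step. A node with $p\ge1$ pulses is ready when the counter for the parity of $p$ has reached the end of its range. When the node sends pulse $p+1$, it reverses the direction of this counter. No copy of pulse $p+2$ can arrive before that.

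We must check that pulses do not stall, since a node can only send when it receives something. Assume that every copy is eventually delivered, and that all nodes have sent pulse $p$. Call a node \emph{late} if it receives no copy of pulse $p$ after the update in which it sent its own pulse $p$. A node that is not late sends pulse $p+1$ when its last copy of pulse $p$ arrives. Let $v$ be late and let $w$ be a neighbor. Then $w$ sent pulse $p$ before $v$ did, so $w$ is not late. Node $w$ sends pulse $p+1$ after receiving pulse $p$ from $v$. When this pulse arrives, $v$ is ready and sends pulse $p+1$, unless it has already done so.

Hence all nodes send pulse $p+1$. If delays are at most $1$, this takes at most two further time units, and all nodes have sent pulse $1$ by time $n$. From then on the smallest pulse count grows by at least $n$ in time $2n$. So every node performs a step of $M$ in every time interval of length $2n$.

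\textbf{Rounds.} In round $t$, machine $M$ attaches its bit and $t\bmod2$ to a pulse. A receiver pushes the bit onto an inbox stack for this parity. After sending, $M$ pops its inbox for $t\bmod 2$, waiting whenever it is empty, until it has one bit per neighbor. A neighbor sends its bit of round $t+2$ only after receiving this node's bit of round $t+1$, which is sent after round $t$ is complete. By induction, the popped bits are exactly those of round $t$.

\textbf{Finding $H$.} In a \emph{flood} from a set of nodes, a node sends $1$ if it is in the set or has heard a $1$ during the flood. A flood of $t$ rounds reaches the nodes within distance $t$ of the set. Before the program starts, the nodes do the following for $t=1,2,\dots$.
\begin{enumerate}
\item They flood for $t$ rounds from $r$.
\item They flood for $t+1$ rounds from the nodes that the first flood did not reach.
\item They flood for $t$ rounds from $r$ if the second flood did not reach $r$, and from the empty set otherwise.
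\end{enumerate}
Let $h$ be the largest distance from $r$. The second flood reaches $r$ exactly if $t<h$. So the third flood reaches no node for $t<h$ and all nodes for $t=h$. At this point all nodes set $H=2h$. This takes $O(n^2)$ rounds.

A \emph{barrier} consists of $H$ rounds whose bits are ignored. If a node has completed a barrier, then every node at distance $j\ge1$ has sent its bit for round $H-j+1$ of the barrier, by induction on $j$. So all nodes have entered the barrier.

\textbf{Races.} For a race call, $M$ loads its five scripts onto five stacks and passes a barrier. If the node is in the starting class, $M$ then attaches the stage-$0$ signal to a pulse. Independently of $M$, a node that receives a stage-$i$ signal pushes its bit onto a record stack for stage $i$, pops one letter of the script for stage $i$, and answers accordingly in the same update. So the outgoing message again has at most one signal per stage. Machine $M$ waits until all five scripts are used up. It then reads and clears the record stacks.

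Because of the barrier, no signal of a race is sent before all nodes have loaded their scripts. At that point all nodes have finished the previous race call and thus received all its signals. So races do not interfere with each other. This proves (a).

\textbf{Stopping.} After writing its output, a node passes a barrier and then ignores all messages. When the first node stops, all nodes have written their outputs and no signals are in transit. Until then our analysis of the pulses applies. Afterwards each node sends at most $2n$ more pulses, because pulse counts differ by at most $n-1$.

In a queue run every copy is eventually delivered. With random delays this holds almost surely, because only finitely many messages are sent before any given time. To see this, fix an edge at a node $v$. Pulse $p+1$ of $v$ is preceded by a chain of $p$ pulse copies that cross this edge one after the other. Their delays are independent with distribution $\mu$, so their sum almost surely tends to infinity with $p$. Moreover, every race needs new pulses and has finitely many signals. Hence all machines keep taking steps, and all round bits and signals arrive. This proves (b).

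\textbf{Cost.} Let delays be at most $1$. Once all nodes have reached a round or a race call, all complete it in time $\poly(n)$. Indeed, a round needs one delay and $\poly(n)$ steps of $M$. A race needs a barrier, five delays, and $\poly(n)$ steps for scripts and records. Between two instructions, each step of the slowest node takes time $O(n)$. Finding $H$ and stopping take time $\poly(n)$. In total, the run takes time $\poly(n)\,T$.

In a queue run, pulse $p$ is not sent before time $p-1$. So each node sends at most $\poly(n)\,T$ pulses. There are at most $T$ races with $\poly(n)$ signals each. Every message sent by a node contains a pulse or a signal and has fewer than $n$ copies. This proves (c). \qed

\section{Weights}\label{app:weights}
We show that a ReLU network computes the update of Appendix~\ref{app:sim} exactly. The stack encoding is that of~\cite{ss}. We may assume that all stacks are binary, by writing letters as blocks of bits.

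The control and the message are one-hot vectors. The degree $D$ and the counters are integers. A stack $a_1\cdots a_\ell$ with top $a_1$ is the number
\[
z=\sum_{i=1}^{\ell}(2a_i+1)\,4^{-i}\in[0,1).
\]
Initially one stack holds the feature, the other stacks are empty, and the counters are $0$. The output is written on a designated stack, and the control marks when it is complete. The control also holds the outgoing message or $\bot$. All these values are nonnegative, so a ReLU layer can pass them on unchanged.

An update is a sequence of a fixed number of elementary steps, padded with idle steps. An elementary step reads the control and the message, tests the stacks and counters, and then changes the control, each stack, and each counter. It suffices to implement one such step.

\textbf{Tests.} Let $\sigma(t)=\relu(t)-\relu(t-1)$. We have $z=0$ for an empty stack, $z\in[\frac14,\frac12)$ for top $0$, and $z\in[\frac34,1)$ for top $1$. So $\sigma(4z)$ indicates that the stack is not empty, and $\sigma(4z-2)$ is its top. For a counter $c\in\{0,\dots,D\}$, the values $\relu(1-c)$ and $\relu(1-D+c)$ indicate $c=0$ and $c=D$.

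\textbf{Decisions.} The control, the message, and the test results form a bit vector $b$ of fixed length. The indicator that $b$ equals a given pattern $\pi$ is
\[
\relu\Big(1-\sum_{i:\,\pi_i=0}b_i-\sum_{i:\,\pi_i=1}(1-b_i)\Big).
\]
Sums of these indicators give the new control, and for each possible operation $o$ a bit $g_o$ that tells whether it is performed.

\textbf{Operations.} A counter becomes $c+g_{\mathrm{up}}-g_{\mathrm{down}}$. A stack undergoes exactly one of four operations: keep, push $0$, push $1$, or pop. Their results $w_o$ are
\[
z,\qquad \frac{z+1}{4},\qquad \frac{z+3}{4},\qquad 4z-2\sigma(4z-2)-1.
\]
All four values are at most $1$. The selected one is nonnegative because we never pop an empty stack. The new stack is therefore $\sum_o\relu(w_o+g_o-1)$.

Composing the elementary steps gives a network whose size and rational weights depend only on the round program.

\end{document}
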